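# Online Control of Divisible Resources with Linear Dependencies: Competitive Ratios in Terms of Substitution Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online provisioning of $n$ divisible resources that consume one another's output through fixed linear relations, with time-varying workloads and prices and linear reconfiguration costs. A dependency is *rigid* if it has one dedicated supplier. The *substitution depth* $\sigma$ is one plus the largest number of non-rigid dependencies along a chain. We give a deterministic $O(\sigma\log^3(2n\Delta))$-competitive algorithm, where $\Delta$ is the smaller of the horizon and the largest ratio of reconfiguration price to operational price. This holds at any depth, and even with rigid cycles that produce more than they consume. Conversely, every randomized algorithm has worst-case ratio $\Omega(\sigma\log n)$ when $n\ge(9\sigma)^6$ and $H\ge\sigma^2\ln n$, where $H$ is the number of prediction windows in $\Delta$ slots. For acyclic systems of depth $L\ge2$ with accurate predictions, the optimal ratio is $\Theta(\min\{L\log n,\sqrt{H\log n}\})$ when $n\ge(5L)^6$ and $\ln n\le H\le n^{O(1)}$. We extend the bounds to shared capacities with headroom, and the upper bounds to predictions with bounded relative error.**

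## I. Introduction

A cloud service rests on a chain of resources. Virtual Machines (VMs) occupy servers, servers draw power and cooling, and cooling draws power in turn. Controlling such a system online is difficult for three reasons. First, suppliers are shared, so the cost of keeping one resource ready depends on which others are ready. Second, an idle resource still loads its suppliers, so safety margins can compound along the chain. Finally, every change incurs a reconfiguration cost, and the future is known only briefly and inaccurately.

Known guarantees cover narrow cases. Jiao et al. [1], our starting point, treat two types of resources and note that their model extends to more complex dependencies. Their ratio grows at least linearly with the resource caps. Logarithmic ratios are known for precedence constraints [2], in which consumption does not add up, and for packing and covering constraints [3], in which all coefficients of a constraint have one sign. For general dependencies, the best bounds we know of are linear in the number of resources [4], [5] or in the ratio of reconfiguration price to operational price [6].

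In this paper, we ask which dependencies make online control hard. We allow arbitrary fixed linear supply and consumption among divisible resources. With accurate predictions, no capacity limits, and the parameters defined in Section II, we find the following.

1. **Rigid dependencies cost only logarithmic factors.** A system of substitution depth $\sigma$ whose rigid cycles, if any, are productive reduces to an acyclic system of depth $O(\sigma\log(2\Delta))$. This gives the ratio $O(\sigma\log^2(2\Delta)\log(2n\Delta))$.
2. **Losses add along a chain.** Depth $L$ admits the ratio $O(L\log(2nH))$.
3. **Substitution has a linear price in the worst case.** Stacking $\sigma$ ordinary VM-on-server systems forces the ratio $\Omega(\sigma\log n)$ when $n\ge(9\sigma)^6$ and $H\ge\sigma^2\ln n$.

Theorems 1 and 2 also account for capacity headroom, the prediction window, and prediction error. All proofs are included.

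## II. Model Formulation

### A. Models

**Resources and Services:** There are $n$ resources, finitely many services, and time slots $1,\dots,T$. The allocation in slot $t$ is $x_t\in\mathbb R^n_{\ge0}$, with $x_0=0$. A running unit of resource $i$, busy or idle, supplies $A_{gi}\ge0$ units of service $g$ and consumes $B_{gi}\ge0$ units. Users request $\lambda_{gt}\ge0$ further units. The matrices $A,B$ and the horizon $T$ are known.

**Prices:** Running a unit of resource $i$ in slot $t$ costs $c_{it}\ge0$. Starting a unit costs a known amount $b_i\ge0$.

**Capacity:** The offline solution obeys $Ex_t\le u$ for known nonnegative $E,u$. An online algorithm with *headroom* $\varepsilon\in(0,1]$ may use $(1+\varepsilon)u$. If there are no capacity constraints, we set $\varepsilon=1$, and both sides have the same feasible set.

**Depth:** The dependency graph has an arc $j\to i$ for every service that $j$ consumes and $i$ supplies. The *depth* $L$ is the largest number of vertices on a directed walk. It is infinite if the graph has a cycle.

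**Substitution Depth:** A service is *rigid* if it has exactly one supplier and that supplier supplies nothing else. It may have any number of consumers. All other services are *flexible*, typically because their suppliers are substitutes. The *substitution depth* $\sigma\le L$ is one plus the largest number of arcs of flexible services on a directed walk.

If $i$ supplies the rigid service $g$, let $R_{ij}=B_{gj}/A_{gi}$. The other rows of the $n\times n$ matrix $R$ are zero. The system is *productive* if $R$ has spectral radius below one. Every acyclic system is productive.

For example, merge the per-route VM and server variables of each cloud in [1], and regard each route as a resource with zero prices. The result has $L=3$ and $\sigma=1$. Adding racks, cooling, and generators as rigid suppliers leaves $\sigma=1$.

**Inaccurate Prediction:** In slot $t$, the algorithm sees predictions $\hat c,\hat\lambda$ for slots $t,\dots,t+w$. As in [1], each predicted entry lies between $\delta_l$ and $\delta_u$ times the true entry, for known $0<\delta_l\le1\le\delta_u$. Let $\rho=\delta_u/\delta_l$.

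**Time Scale:** Let $\kappa$ be a known positive integer with $b_i\le\kappa c_{it}$ for all $i,t$, or $\kappa=\infty$ if none is known. Put
$$\Delta=\min\{T,\kappa\},\qquad H=\lceil\Delta/(w+1)\rceil .$$
We assume $w+1\le\Delta$, ignoring any further predictions.

### B. Problem Formulation

The offline problem $\mathbf P$, assumed feasible, is
$$
\begin{aligned}
\min\quad&P(x)=\textstyle\sum_t c_t\cdot x_t+\sum_t b\cdot(x_t-x_{t-1})^+\\
\text{s.t.}\quad&Ax_t\ge Bx_t+\lambda_t,\quad x_t\ge0,\quad\forall t,&&\text{(1a)}\\
&Ex_t\le u,\quad\forall t.&&\text{(1b)}
\end{aligned}
$$
An algorithm is $r$-competitive if its expected cost is at most $rP_{opt}$ on every fixed input.

We write $\mathrm{Re}(x)$ for the second sum in $P(x)$, $|\cdot|$ for the $\ell_1$ norm, and $\|\xi\|_b=\sum_ib_i|\xi_i|$. For a nonnegative sequence starting at zero, the total increase equals the total decrease plus the final value. In particular,
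$$b\cdot x_t\le\mathrm{Re}(x),\qquad\textstyle\sum_t\|x_t-x_{t-1}\|_b\le2\,\mathrm{Re}(x).\tag{2}$$

## III. Algorithm and Analysis

### A. Existing Control Algorithms

Three existing methods are relevant.

- Averaging Fixed Horizon Control [6] averages the optima of shifted windows. Its guarantee, $1+O(\kappa/(w+1))$, needs long windows.
- Convex function chasing [4], [5] ignores the structure of the constraints and gives the ratio $O(n)$.
- Regularization [2] replaces the reconfiguration cost by a shifted relative entropy. It is combined with prediction windows in [1], [7].

We use the regularizer of [2] and, following [1], treat the last slot of each window as an anchor. The new ingredients are a transformation that shortens all rigid chains and an analysis that handles arbitrary acyclic dependencies.

### B. Lifted Regularized Control

Lifted Regularized Control (LRC) has five steps. Omitting Step #3 gives Regularized Control (RC).

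**Step #1 (predictions).** Cut time into consecutive windows of $w+1$ slots, and use the predictions available when each window starts. Let $\hat{\mathbf P}$ be the problem with prices $\hat c_t/\delta_l$, workloads $\hat\lambda_t/\delta_l$, and capacities $\rho u$.

**Step #2 (blocks).** Group the windows into blocks of $H$. The last window and block may be shorter. Treat each block of $\hat{\mathbf P}$ as a separate problem starting from zero. A full block has between $\Delta$ and $2\Delta$ slots. In each step below, $n,b,c_t,\lambda_t,u$ denote the data of the problem passed to that step.

**Step #3 (lifting).** Define $v^\top=b^\top(I-R)^{-1}$, so that $v\ge b$. The entry $v_i$ is the cost of starting a unit of $i$ together with its entire rigid supply chain. Let $\Gamma$ be diagonal with entries $b_i/v_i$, reading $0/0$ as $0$. With $J=\lceil\log_2(2\Delta)\rceil$, define for $j=0,\dots,J$
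$$\theta_j=2^{j-J},\quad\mu_j=\theta_j^{-1}-1,\quad M_j=(I-R+\mu_j\Gamma)^{-1},\quad Q_j=\mu_j\Gamma M_j .$$
Informally, $M_j$ follows the supply chain until a fraction $\theta_j$ of the full starting cost has been spent, and $Q_j$ records the demand left unmet.

Let $B'$ be $B$ with the rows of rigid services set to zero. The lifted problem $\widetilde{\mathbf P}$ has resources $y^0,\dots,y^J\in\mathbb R^n_{\ge0}$. With the abbreviation
$$x_t=\textstyle\sum_jM_jy^j_t,\tag{3}$$
its constraints are
$$Ay^0_t\ge B'x_t+\lambda_t,\qquad y^{j+1}_t\ge Q_jy^j_t\quad(j<J),\qquad Ex_t\le u.\tag{4}$$
Layer $y^j$ has operational prices $M_j^\top c_t$ and reconfiguration prices $\theta_jv$. We control $\widetilde{\mathbf P}$ by the remaining steps and apply the allocation (3).

**Step #4 (regularization).** We describe a *run* with a guess $G>0$ of the optimum. A *plan* for window $h$ is a sequence $X=(X_1,\dots,X_{\rm last})$ of allocations for its slots. Its *anchor* is the vector $p(X)$ with $p_i(X)=b_iX_{{\rm last},i}$. Let $f_h(X)$ be the cost of the plan when the allocation before the window is taken to be $X_{\rm last}$. This cost is a sum over resources of nonnegative, convex, positively homogeneous functions.

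Let $\mathcal F_h$ be the set of plans that satisfy (1a), $EX_t\le(1+\varepsilon)u$, and $|p(X)|\le2G$. Put $s=G/(nH)$ and
$$D(a,a')=(a+s)\ln\frac{a+s}{a'+s}-a+a'\ \ge0 .$$
Starting from $p^0=0$, the run chooses
$$X^h\in\arg\min_{X\in\mathcal F_h}\Big\{f_h(X)+\sum_iD\big(p_i(X),p^{h-1}_i\big)\Big\},\qquad p^h=p(X^h).$$
The minimum exists if $\mathcal F_h\ne\emptyset$, because minimizing $f_h$ for each fixed anchor leaves a polyhedral function on a polytope.

**Step #5 (doubling).** At window $h$, compute the offline optimum $O_h$ of the first $h$ windows of the block. If $O_h=0$, apply window $h$ of an optimal solution. Otherwise, let $G$ be the least number $2^k\ge O_h$ with $k\in\mathbb Z$. Simulate the run with guess $G$ from the start of the block, and apply its plan $X^h$.

### C. Competitive Analysis

**Theorem 1.** *Let $\Phi=2+\ln(1+2nH)$.*

*(a) On every productive system with finite $\sigma$, LRC has competitive ratio*
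$$O\big(\rho^2\varepsilon^{-1}\sigma\log^2(2\Delta)\log(2n\Delta)\big).$$

*(b) On every system, RC has competitive ratio*
$$O\big(\rho^2\min\{\varepsilon^{-1}L\Phi,\ \Phi+\sqrt{H\Phi}\}\big).$$

*Both algorithms are deterministic, satisfy (1a) for the true workload, and keep $Ex_t\le(1+\varepsilon)\rho u$.*

With sums ranging over blocks, we prove the chain
$$
\begin{aligned}
P(x)\le\hat P(x)&\le\textstyle\sum\widetilde P(y)&&\text{(5a)}\\
&\le r_1\textstyle\sum\widetilde P_{opt}&&\text{(5b)}\\
&\le r_1r_2\textstyle\sum\hat P^{\rm block}_{opt}&&\text{(5c)}\\
&\le2r_1r_2\rho^2P_{opt}.&&\text{(5d)}
\end{aligned}
$$
Lemmas 1 and 2 give (5b). Lemma 3 gives (5c) and the second inequality of (5a). Lemma 4 gives the rest.

*1) Online versus Offline:* We first analyze Step #4 on any problem of the form (1).

**Lemma 1.** *Suppose the first $H'\le H$ windows have a solution $z$ of (1a) and (1b) with cost at most $G$. On these windows, the run with guess $G$ is well defined and costs at most $r_0G$, where*
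$$r_0=\min\{(2L/\varepsilon+2)\Phi,\ \Phi+\sqrt{10H\Phi}\}.$$

*Proof.* Sums over $h$ run from $1$ to $H'$. Let $Z^h$ be window $h$ of $z$, and let $\pi^h=p(Z^h)$ and $\pi^0=0$. By (2), $|\pi^h|\le G$, so $Z^h\in\mathcal F_h$. The cost of moving from $Z^h_{\rm last}$ to $Z^h_1$ is at most the $b$-weighted decrease of $z$ inside the window. Hence
$$\textstyle\sum_hf_h(Z^h)\le2G,\qquad\sum_h|(\pi^h-\pi^{h-1})^+|\le G.\tag{6}$$
Let $F=\sum_hf_h(X^h)$. Moving from $X^{h-1}_{\rm last}$ to $X^h_1$ costs no more than doing so via $X^h_{\rm last}$. Thus the run costs at most
$$F+\textstyle\sum_h|(p^h-p^{h-1})^+|.\tag{7}$$

Let $\eta=\Phi-2$, $\eta^h_i=\ln(1+p^h_i/s)\in[0,\eta]$, $\ell^h=\eta^h-\eta^{h-1}$, and $D^h_i=D(p^h_i,p^{h-1}_i)$. The optimality of $X^h$ and the convexity of $f_h$ give
$$f_h(Y)-f_h(X^h)+\ell^h\cdot(p(Y)-p^h)\ge0\qquad\forall Y\in\mathcal F_h.\tag{8}$$
Let $e_h\ge0$ be the left side at $Y=Z^h$. Telescoping gives
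$$N_i:=\sum_h\ell^h_ip^h_i=\sum_hD^h_i+\big(p^{H'}_i-s\eta^{H'}_i\big)\ge\sum_hD^h_i\ge0 .$$
Summation by parts and (6) give
$$\sum_h\ell^h\cdot\pi^h=\eta^{H'}\cdot\pi^{H'}+\sum_{h<H'}\eta^h\cdot(\pi^h-\pi^{h+1})\le\eta G .$$
Summing the definition of $e_h$, we obtain
$$F+\textstyle\sum_iN_i+\sum_he_h\le\Phi G.\tag{9}$$

For the first bound, assume $L<\infty$. Let the *tier* $d(i)\le L$ be the largest number of vertices on a path ending at $i$. Every supplier of a service has a higher tier than every consumer of it. Fix a tier $k$ and a window $h$, and set
$$S'=\{i:d(i)=k,\ \ell^h_i<0\},\qquad S=S'\cup\{i:d(i)>k\}.$$
Obtain $X'$ from $X^h$ by multiplying the resources in $S$ by $1+\varepsilon/2$ in every slot.

The plan $X'$ satisfies (1a). If a service has no consumer in $S$, its consumption is unchanged and its supply does not fall. Otherwise, all its suppliers lie in $S$, so its supply grows by the full factor $1+\varepsilon/2$. Also, $f_h(X')\le(1+\varepsilon/2)f_h(X^h)$.

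The plan $Y=(X'+Z^h)/2$ lies in $\mathcal F_h$, since
$$\tfrac12\big((1+\tfrac\varepsilon2)(1+\varepsilon)+1\big)\le1+\varepsilon,\qquad|p(Y)|\le\tfrac12(3G+G).$$
Substituting $Y$ into (8) and using convexity yields
$$0\le e_h+\frac\varepsilon2\Big(f_h(X^h)+\sum_{i\in S}\ell^h_ip^h_i\Big),$$
that is,
$$\sum_{i\in S'}|\ell^h_i|\,p^h_i\le f_h(X^h)+\sum_{d(i)>k}\ell^h_ip^h_i+\frac{2e_h}\varepsilon.\tag{10}$$
For $i\in S'$, we have $p^{h-1}_i-p^h_i=D^h_i+(p^h_i+s)|\ell^h_i|$ and $|\ell^h_i|\le\eta$. Suppose tier $k$ has $n_k$ resources. Summing (10) over $h$, the total decrease of the anchors in this tier is at most
$$F+\sum_{d(i)\ge k}N_i+\frac2\varepsilon\sum_he_h+n_kHs\eta\ \le\ \frac{2\Phi G}\varepsilon+\frac{n_k}n\eta G .$$
Summing over tiers and adding $|p^{H'}|\le2G$ bounds the total increase by $(2L/\varepsilon+1)\Phi G$. The first bound follows from (7) and (9).

For the second bound, Taylor's theorem gives $D(a,a')\ge(a-a')^2/(2(a+a'+s))$. Since $|p^h|+|p^{h-1}|+ns\le5G$, Cauchy–Schwarz gives $|p^h-p^{h-1}|^2\le10G\sum_iD^h_i$. By Cauchy–Schwarz again and (9), $\sum_h|p^h-p^{h-1}|\le G\sqrt{10H\Phi}$. Now apply (7). ∎

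**Lemma 2.** *On a block, Steps #4 and #5 cost at most $r_1=4r_0$ times the optimum.*

*Proof.* The values $O_h$ are nondecreasing, and windows with $O_h=0$ cost nothing. The windows using a given guess $G$ are consecutive. By (2), entering that run costs no more than the run's own reconfiguration cost up to the slot of entry. These windows therefore cost at most $r_0G$ by Lemma 1. The guesses are distinct powers of two, each below twice the optimum. ∎

*2) Deep versus Shallow:* The next lemma removes the dependence on $L$.

**Lemma 3.** *For a productive system with finite $\sigma$ and a block of at most $2\Delta$ slots:*

*(i) $\widetilde{\mathbf P}$ has the form (1), with $n(J+1)$ resources and depth at most $\sigma(J+1)$.*

*(ii) If $y\ge0$ satisfies the first two constraints of (4), then the allocation (3) satisfies (1a) and costs at most $\widetilde P(y)$.*

*(iii) $\widetilde P_{opt}$ is at most $r_2=8J+1$ times the optimum of the block.*

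*Proof.* Let $W=(I+\mu_j\Gamma)^{-1}$. Since $0\le WR\le R$, we have $M_j=\sum_{k\ge0}(WR)^kW$. Thus $M_j$ and $Q_j$ are nonnegative. Their $(i,i')$ entries vanish unless a possibly empty walk of rigid arcs leads from $i'$ to $i$.

From $v^\top(I-R)=v^\top\Gamma=b^\top$ and the definitions,
$$b^\top M_j=\theta_jv^\top,\qquad v^\top Q_j=(1-\theta_j)v^\top,\tag{11}$$
$$(I-R)M_j=I-Q_j,\qquad Q_j(I-R)=\mu_j(I-Q_j)\Gamma.\tag{12}$$
By (11), $\|Q_j\xi\|_v\le\|\xi\|_v$ for every real vector $\xi$. The resolvent identity $M_j-M_k=(\mu_k-\mu_j)M_j\Gamma M_k$, used in both orders, gives $M_j\Gamma M_k=M_k\Gamma M_j$. Hence the $Q_j$ commute. Since a rigid supplier supplies nothing else, $AR=B-B'$. The balance constraint in (1a) is therefore equivalent to
$$A(I-R)x_t\ge B'x_t+\lambda_t.\tag{13}$$

(i) All coefficients in (4) are nonnegative. Let $a(i)\le\sigma-1$ be the largest number of flexible arcs on a walk ending at $i$. Label the resource $y^j_i$ by $(a(i),j)$.

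An arc from the constraint $y^{j+1}\ge Q_jy^j$ raises the second entry and does not lower the first. An arc from the first constraint of (4) corresponds to a rigid walk followed by a flexible arc, so it raises the first entry. Labels thus increase lexicographically along every arc, and there are at most $\sigma(J+1)$ labels.

(ii) By (12) and $Q_J=0$,
$$(I-R)x_t=y^0_t+\textstyle\sum_{j<J}(y^{j+1}_t-Q_jy^j_t)\ge y^0_t,\tag{14}$$
which gives (13). The operational costs of $x$ and $y$ are equal. By (11),
$$b\cdot(x_t-x_{t-1})^+\le\textstyle\sum_j\theta_j\,v\cdot(y^j_t-y^j_{t-1})^+ .$$

(iii) Given a feasible $z$, set $y^0_t=(I-R)z_t$ and $y^{j+1}_t=Q_jy^j_t$. The entry $y^0_{it}$ is nonnegative by (1a) if $i$ is a rigid supplier, and it equals $z_{it}$ otherwise. Thus $y\ge0$. The identity in (14) shows that (3) returns exactly $z_t$. By (13), $y$ is feasible, and it has the operational cost of $z$.

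By (2), the reconfiguration cost of layer $0$ is at most
$$\textstyle\theta_0\sum_tv\cdot y^0_t=2^{-J}\sum_tb\cdot z_t\le\mathrm{Re}(z).$$
For $j\ge1$, put $\xi=z_t-z_{t-1}$. By commutativity, $y^j_t-y^j_{t-1}=Q_0\cdots Q_{j-1}(I-R)\xi$. Dropping the contractions $Q_0,\dots,Q_{j-2}$ and using (12),
$$\theta_j\|y^j_t-y^j_{t-1}\|_v\le\theta_j\mu_{j-1}\|(I-Q_{j-1})\Gamma\xi\|_v\le4\|\Gamma\xi\|_v=4\|\xi\|_b ,$$
because $\theta_j\mu_{j-1}\le2$. By (2), each of these $J$ layers has reconfiguration cost at most $8\,\mathrm{Re}(z)$. ∎

*3) Predicted versus Actual:* It remains to account for Steps #1 and #2.

**Lemma 4.** *Any $x$ satisfying (1a) for $\hat{\mathbf P}$ satisfies it for $\mathbf P$, and $P(x)\le\hat P(x)$. Moreover, $\sum\hat P^{\rm block}_{opt}\le2\hat P_{opt}\le2\rho^2P_{opt}$.*

*Proof.* The operational prices and workloads of $\hat{\mathbf P}$ lie between the true values and $\rho$ times those values. This proves the first sentence. It also shows that $\rho$ times an optimum of $\mathbf P$ is feasible for $\hat{\mathbf P}$ and costs at most $\rho^2P_{opt}$.

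If there are several blocks, then $\Delta=\kappa$, and every full block has at least $\kappa$ slots. Let $z$ be optimal for $\hat{\mathbf P}$. Restarting it from zero after a block that ends at $t_0$ adds at most $b\cdot z_{t_0}$.

Let $t$ be the slot of that block with the least operational cost. Then $b\cdot z_t$ is at most $\kappa$ times that cost, hence at most the block's operational cost. The difference $b\cdot z_{t_0}-b\cdot z_t$ is at most the block's reconfiguration cost. The restarts therefore at most double the cost. ∎

*Proof of Theorem 1.* Entering a block from a nonnegative allocation costs no more than entering it from zero, so the lemmas establish (5). By Lemma 3(i), Lemma 2 applies to $\widetilde{\mathbf P}$ with $r_1=O(\varepsilon^{-1}\sigma J\log(2n\Delta))$. Since $r_2=O(J)$, part (a) follows. For part (b), take $\widetilde{\mathbf P}$ to be the block itself and $r_2=1$. Step #4 enforces the capacity bound. ∎

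## IV. Lower Bounds

### A. Setup

**Stages:** The system has $q$ stages, each with $m$ sites, where $m$ is a power of two. Site $i$ of stage $k$ has servers $x^k_i$ and VMs $y^k_i$. Write $x^k_t(S)=\sum_{i\in S}x^k_{it}$, let $X_k(t)$ be the total number of servers in stage $k$, and set $X_0(t)=1$. The constraints are
$$x^k_{it}\ge y^k_{it},\qquad\sum_iy^k_{it}\ge\frac{1+\gamma_k}2X_{k-1}(t).\tag{15}$$
Thus stage $1$ serves a constant workload, and each later stage serves the servers of the previous one. The substitution depth is $q$, and the depth is $2q$.

**Prices:** Stage $k$ divides time into $K_k$ equal epochs, where $K_k$ is a power of two and $T=(w+1)\max_kK_k$. Servers have reconfiguration price $1$ and operational price $1/T$. VMs have reconfiguration price $0$. In epoch $j$, their operational price is $0$ on a set $S_j$ of sites, chosen separately for each stage, and $1$ elsewhere. We may take $\kappa=T$.

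**Sign Vectors:** The next lemma is a standard type of fact about random sign matrices; see [8], [9]. We prove the version needed here.

**Lemma 5.** *If $0<\gamma\le1/3$, $m\ge\gamma^{-5}$, and $1\le K\le\ln m/(72\gamma^2)$, then some $g^1,\dots,g^m\in\{\pm1\}^K$ have a convex hull containing $[-\gamma,\gamma]^K$.*

*Proof.* Take a $\gamma$-net of the $\ell_1$ unit sphere with at most $(3/\gamma)^K$ points. By separation, it suffices that each net point $\alpha$ has $\alpha\cdot g^i\ge2\gamma$ for some $i$.

Fix $\alpha$, and give $g$ independent coordinates with means $3\gamma\,\mathrm{sign}(\alpha_j)$. Then $\alpha\cdot g\le1$ has mean $3\gamma$, so it reaches $2\gamma$ with probability at least $\gamma$. The density of this distribution relative to the uniform one has second moment at most $(1+9\gamma^2)^K\le m^{1/8}$. By Cauchy–Schwarz, the same event has uniform probability at least $\gamma^2m^{-1/8}$.

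Hence $m$ independent uniform vectors fail with probability at most $\exp(K\ln(3/\gamma)-\gamma^2m^{7/8})$. This is below one. Indeed, $3/\gamma\le m^{2/5}$, and $e^a\ge a^2$ for $a\ge0$, so
$$K\ln\frac3\gamma\le\frac{\ln^2m}{180\gamma^2}<\frac{m^{3/40}}{\gamma^2}\le\gamma^2m^{7/8}.\qquad∎$$

**Adversary:** Fix a deterministic algorithm. We choose $S_j$ from the stage's servers at the end of epoch $j-2$, taken to be zero for $j\le2$. Each epoch has at least $w+1$ slots, so epoch $j$ has not yet entered the prediction window. There are two kinds of stages.

- A *sign stage* uses the vectors of Lemma 5 for $\gamma_k,K_k$. Of the sets $\{i:g^i_j=1\}$ and $\{i:g^i_j=-1\}$, it takes one that holds at most half of the servers.
- A *halving stage* has $\gamma_k=1$ and $K_k\le\log_2m$. Starting with all sites as $S_0$, it splits $S_{j-1}$ into equal halves and takes one that holds no more servers than the other.

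**Offline Solution:** In a sign stage, let $\chi\in\{\pm1\}^{K_k}$ list the chosen signs. Write $\gamma_k\chi=\sum_iz_ig^i$ for a probability vector $z$. Then $z(S_j)=(1+\gamma_k)/2$ for all $j$. In a halving stage, let $z$ be a unit mass in the final set. Keep the servers at $z$, and fill those in $S_j$ with VMs. This solution satisfies (15) with $X_k(t)=1$, so
$$P_{opt}\le2q.\tag{16}$$

### B. Results

Let $\bar X_k$ be the algorithm's time average of $X_k(t)$, and let $P_k$ be its cost in stage $k$. At each sign stage, it must either pay or pass on an amplified load.

**Lemma 6.** *A sign stage satisfies $(1+\gamma_k)\bar X_{k-1}\le\bar X_k+4P_k/K_k$. A halving stage satisfies $\bar X_{k-1}\le4P_k/K_k$.*

*Proof.* Let $o_t$ be the stage's VM cost in slot $t$. Let $U_j$ and $V_j$ be the total increase and the total absolute change of its servers in epoch $j$, both zero for $j\le0$. With $U=\sum_jU_j$, we have $\sum_jV_j\le2U$ and $U+\sum_to_t\le P_k$. For $t$ in epoch $j$, (15) gives
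$$\tfrac12(1+\gamma_k)X_{k-1}(t)\le x^k_t(S_j)+o_t.\tag{17}$$

In a sign stage, $x^k(S_j)-x^k(S_j^c)\le0$ at the end of epoch $j-2$. Hence $2x^k_t(S_j)\le X_k(t)+V_{j-1}+V_j$. Averaging (17) over time and using $T\ge K_k$ proves the claim.

In a halving stage, let $m_j$ be the maximum of $x^k_t(S_j)$ over epoch $j$, with $m_j=0$ for $j\le0$. The choice of $S_j\subseteq S_{j-1}\subseteq S_{j-2}$ gives $m_j\le m_{j-2}/2+U_{j-1}+U_j$. Thus $\sum_jm_j\le4U$, and we again average (17). ∎

Put $\Pi_k=\prod_{i\le k}(1+\gamma_i)$. If the first $k$ stages are sign stages, Lemma 6 telescopes to
$$1\le\frac{\bar X_k}{\Pi_k}+\sum_{i\le k}\frac{4P_i}{K_i\Pi_i}.\tag{18}$$

**Theorem 2.** *Let $\sigma\ge1$, $w\ge0$, $\varepsilon\in(0,1]$, $n\ge(9\sigma/\varepsilon)^6$, and $H\ge\ln n$. Every randomized online algorithm with headroom $\varepsilon$ and accurate predictions has competitive ratio*
$$\Omega\big(\min\{\varepsilon^{-1}\sigma\ln n,\ \sqrt{H\ln n}\}\big)$$
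*on the class of instances with at most $n$ resources, substitution depth at most $\sigma$, depth at most $2\sigma$, and $T\le(w+1)H$. For $\varepsilon=1$, no capacity constraints are needed.*

*Proof.* The constraints and costs are convex, so the expected allocation of a randomized algorithm defines a feasible deterministic algorithm of no greater cost. It suffices to treat deterministic algorithms.

Let $m$ be the largest power of two with $2\sigma m\le n$. Then $m\ge n^{5/6}\ge(9\sigma/\varepsilon)^5$ and $\ln m\ge8$.

*Without capacities.* Let $q=\min\{\sigma,\lfloor\sqrt{H/\ln m}\rfloor\}\ge1$ and $a_k=q+8-k$. For $1\le k<q$, use a sign stage with $1+\gamma_k=(1+1/a_k)^2$. Let $K_k$ be the largest power of two not exceeding $a_k^2\ln m/648$.

Here $9\le a_k\le9q$ and $1/a_k\le\gamma_k\le3/a_k$. Hence Lemma 5 applies, and $1\le K_k\le H$. Make stage $q$ a halving stage, with $K_q$ the largest power of two not exceeding $\ln m/8=a_{q-1}^2\ln m/648$.

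For $k<q$, the product telescopes to $\Pi_k=(a_0/a_k)^2$. Thus $K_k\Pi_k$ for $1\le k<q$, and also $K_q\Pi_{q-1}$, are at least $q^2\ln m/1296$. Apply (18) with $k=q-1$, and bound $\bar X_{q-1}$ by Lemma 6. This gives
$$\textstyle\sum_kP_k\ge q^2\ln m/5184 .$$
By (16), the ratio is $\Omega(q\ln m)=\Omega(\min\{\sigma\ln n,\sqrt{H\ln n}\})$.

*With capacities.* Let $\gamma=\max\{3\varepsilon/\sigma,\sqrt{\ln m/H}\}$. The claim is a lower bound of $\Omega(\ln m/\gamma)$. If $\gamma>1/3$, the first construction already gives it.

Otherwise, use $q=\lceil3\varepsilon/\gamma\rceil\le\sigma$ sign stages with $\gamma_k=\gamma$. Give each $K$ epochs, where $K$ is the largest power of two not exceeding $\ln m/(72\gamma^2)$. Lemma 5 applies, and $1\le K\le H$. Add the single capacity constraint $X_q(t)\le1$, which the offline solution obeys.

The algorithm has $\bar X_q\le1+\varepsilon\le1+q\gamma/3$. Also, $\Pi_q\ge1+q\gamma$ and $q\gamma\le10/3$. By (18),
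$$\frac4K\sum_kP_k\ge1-\frac{1+q\gamma/3}{1+q\gamma}\ge\frac{q\gamma}7 .$$
By (16), the ratio is at least $K\gamma/56=\Omega(\ln m/\gamma)$. ∎

Scaling the workload and capacity shows that an additive constant in the guarantee would not help.

**Corollary 1.** *Assume accurate predictions and headroom $\varepsilon$, and regard $n,L,\sigma,\Delta,H$ as upper limits on the instances.*

*(a) For $L\ge2$, $n\ge(5L/\varepsilon)^6$, and $\ln n\le H\le n^{O(1)}$, the optimal ratio at depth $L$, deterministic or randomized, is*
$$\Theta\big(\min\{\varepsilon^{-1}L\log n,\ \sqrt{H\log n}\}\big).$$

*(b) For $n\ge(9\sigma/\varepsilon)^6$, $\Delta\ge(w+1)\lceil(\sigma/\varepsilon)^2\ln n\rceil$, and $\Delta\le n^{O(1)}$, the optimal ratio for productive systems of substitution depth $\sigma$ and unrestricted depth lies between $\Omega(\varepsilon^{-1}\sigma\log n)$ and $O(\varepsilon^{-1}\sigma\log^3n)$.*

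*Proof.* Combine Theorems 1 and 2, taking $\sigma=\lfloor L/2\rfloor$ for (a). ∎

## V. Related Work

For data centers, Tu et al. [10] control servers and on-site generators, with a ratio that depends on the maximum grid price. Jiao et al. [1] combine two resource types with routing and inaccurate predictions. They enforce dedicated caps exactly, whereas we allow shared capacities and require headroom. Lin et al. [6] and Shi et al. [7] quantify the benefit of prediction windows.

For online linear programs, Buchbinder et al. [2] obtain a logarithmic, horizon-free ratio for covering and precedence constraints. That result is incomparable with ours. Bhattacharya et al. [3] obtain $O(\varepsilon^{-1}\log(d/\varepsilon))$ for packing and covering constraints with headroom $\varepsilon$ and covering sparsity $d$. They also show that headroom is needed for polylogarithmic ratios, building on the lower bound of Bubeck et al. [11]. Our sign stages use a related device of revealing one direction at a time. General convex body chasing has ratio linear in the dimension [4], [5], [12].

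For trees, entropic algorithms for the $k$-server problem [13], [14] lose a factor equal to the depth by accounting for movement level by level. Lemma 1 is analogous but needs no tree structure. Bansal et al. [15] reduce the depth of hierarchically separated trees. Lemma 3 serves a similar purpose for input–output matrices, and its logarithmic chain of inverses is reminiscent of the linear solver of Peng and Spielman [16].

To our knowledge, these works give neither a polylogarithmic ratio for additive dependencies on general graphs nor a separation between rigid and flexible dependencies.

## VI. Conclusion

For divisible resources with fixed linear dependencies, we bound the worst-case competitive ratio from both sides. In the ranges of Corollary 1, substitution depth determines it within two logarithmic factors, and the tradeoff among depth, headroom, and prediction window is tight within a constant factor. We do not know whether the extra logarithmic factors or the dependence on $\log\Delta$ can be removed. Integral allocations and time-varying rigid coefficients are also left open.
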